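\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bad}{\mathfrak{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[The Ginibre ensemble and the GFF in total variation]{Sharp total variation thresholds for the logarithm of the characteristic polynomial of the Ginibre ensemble in the bulk}
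\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We restrict the centered logarithm of the absolute value of the characteristic polynomial of an $N\times N$ complex Ginibre matrix to a Lipschitz domain whose closure lies in the open unit disk, and expand it in the Dirichlet eigenfunctions of that domain. We compute, up to $o(1)$ and uniformly in $M$, the total variation distance between the first $M$ coefficients and those of the Gaussian Free Field. It tends to zero if and only if $M=o(N^{2/3})$. If the covariance is allowed to change, the coefficients are asymptotically Gaussian in total variation if and only if $M=o(N^{4/5})$. Both transitions have an explicit error function profile.
\end{abstract}

\maketitle

\section{Introduction}

Our aim is to find the scale down to which the logarithm of the characteristic polynomial of the Ginibre ensemble cannot be told apart from the Gaussian Free Field. Let $z_1,\dots,z_N$ be the eigenvalues of an $N\times N$ matrix with independent centered complex Gaussian entries of variance $1/N$, and let
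\[
h_N(z)=\sum_{i=1}^N\big(\log|z-z_i|-\E\log|z-z_i|\big).
\]
Rider and Vir\'ag \cite{rv} proved that $h_N$ converges to a free field modulo constants. Webb \cite{webb} identified the constant part by expanding $h_N$ in the eigenfunctions of the Laplacian on the unit disk $\U$. The limit is the centered Gaussian field $h$ on $\U$ with covariance $-\frac12\log|z-w|$. His argument gives the joint law of any fixed number of coefficients, and controls the remaining ones by a variance bound.

\vspace{0.3cm}

We let the number of coefficients grow, working in the bulk of the spectrum. Fix a Lipschitz domain $D$ with $\overline D\subset\U$, for instance a disk of radius less than one. Put $n=N|D|/\pi$, which is asymptotically the number of eigenvalues in $D$. Let $\mathbf h_{N,M}$ and $\mathbf h_M$ be the vectors of the first $M$ coefficients of $h_N$ and $h$ in the Dirichlet eigenbasis of $D$. We prove in Theorem \ref{th:gff} that as $N\to\infty$, uniformly in $M\ge1$,
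\[
\TV(\mathbf h_{N,M},\mathbf h_M)=\erf\Bigg(\sqrt{\frac{M^3}{192\,n^2}}\Bigg)+o(1).
\]
Thus $o(N^{2/3})$ modes of the two fields can be coupled so as to be \emph{equal} with probability tending to one, and this is sharp. Past this threshold the modes stay Gaussian for a while, with a different covariance. Theorem \ref{th:gauss} states that, again uniformly in $M$,
\begin{equation}\label{eq:intro}
\inf_{\mathbf g\ \mathrm{Gaussian}}\TV(\mathbf h_{N,M},\mathbf g)=\erf\Bigg(\sqrt{\frac{a_*M^5}{8\,n^4}}\Bigg)+o(1),\qquad a_*=\frac1{72}-\frac{7\sqrt3}{320\pi}>0 .
\end{equation}
The two thresholds correspond to the lengths $N^{-1/3}$ and $N^{-2/5}$. Both are much larger than the eigenvalue spacing $N^{-1/2}$.

\vspace{0.3cm}

The motivation in \cite{webb} was to carry the geometry of the free field over to the characteristic polynomial. This has since been done for several particular observables. Central limit theorems for finitely many linear statistics are known in great generality, and on all scales above $N^{-1/2}$ \cite{ahm,bbny,ces,ls}. The moments of the characteristic polynomial were computed in \cite{ww}, the leading order of its maximum was found in \cite{lam}, and convergence to multiplicative chaos was proved in \cite{bdhk,cl}. A total variation estimate transfers all measurable functions of the truncated field at once. Our results say exactly when this is possible. In particular it is not possible on all mesoscopic scales.

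\vspace{0.3cm}

Total variation bounds for individual linear statistics of various ensembles appear in \cite{ahmp,cha}. The closest earlier result in growing dimension is that of Johansson and Lambert \cite{jl}, who treat almost $\sqrt N$ traces of powers of a Haar unitary matrix and leave the threshold open. We know of no earlier total variation theorem for a polynomially growing number of linear statistics of the Ginibre ensemble. The form of our results resembles the transition between Wishart and Gaussian matrices \cite{bder,cw,rr}, where, unlike here, the densities are explicit.

\vspace{0.3cm}

The proof has two main ingredients. The first is that the cumulants of $h_N$ of order three and higher have short range in the bulk, apart from a small term which sees only the constant part of the field. This produces the exponents. The second is a bound on the tails of a characteristic function in dimension $N^{4/5}$. We regard its squared modulus as a Gibbs weight for the test function, and combine a Peierls argument with the Brascamp--Lieb inequality, in the spirit of the large field decompositions of constructive field theory.

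\vspace{0.3cm}

We begin with estimates on eigenfunctions and their logarithmic potentials. We then study the Ginibre ensemble in a slowly varying potential and compute the cumulants of the field. After that we bound the characteristic function, and in the last section we state and prove the two theorems.

\section{Eigenfunctions of the Laplacian and their logarithmic potentials}

Write $B(x,s)$ for an open disk and $B_s=B(0,s)$. We fix radii $r<r_1<r_2<r_3<r_4<1$ with $\overline D\subset B_r$, and put
\[
R=N^{1/10000},\qquad \varepsilon=N^{-1/20}.
\]
The constants $c,C>0$ depend only on fixed parameters, and $N$ and $M$ are assumed large. Integrals are with respect to Lebesgue measure unless stated otherwise.

\begin{definition}
Let $(e_k)_{k\ge1}$ be a real orthonormal basis of Dirichlet eigenfunctions of $-\Delta$ on $D$, extended by zero, with eigenvalues $\lambda_1\le\lambda_2\le\dots$. Let $V_M$ be the complex span of $e_1,\dots,e_M$, let $K=\sqrt{\lambda_M}$, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_M)$. For $\mu\in L^2(D)$ put
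\[
f_\mu(w)=\int\log|z-w|\,\mu(z)\,d^2z,\qquad Q_\mu=\int\mu,\qquad \En(\mu)=-\frac12\int f_\mu\overline\mu .
\]
Write $h_N(\mu)=\int h_N\mu$, and similarly for $h$. The covariance matrices of $\mathbf h_{N,M}=(h_N(e_k))_{k\le M}$ and $\mathbf h_M=(h(e_k))_{k\le M}$ are denoted by $\Sigma_N$ and $\Sigma$.
\end{definition}

Thus $h_N(\mu)$ is the centered linear statistic of $f_\mu$, and $\Sigma$ is the matrix of $\En$ on $V_M$. We have $\Delta f_\mu=2\pi\mu$. For $|w|\ge r$,
\begin{equation}\label{eq:ext}
f_\mu(w)=Q_\mu\log|w|+u_\mu(w)+\overline{v_\mu(w)},
\end{equation}
where $u_\mu(w)=\frac12\int\log(1-z/w)\mu(z)d^2z=\sum_{l\ge1}u_{\mu,l}w^{-l}$ and $v_\mu=u_{\overline\mu}$.

We use Weyl's law $\lambda_k\sim4\pi k/|D|$, which also holds for the Neumann eigenvalues $\lambda_k'$ of $D$. Since the Dirichlet heat kernel is dominated by the free one, we also have
\begin{equation}\label{eq:heat}
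\sum_{\lambda_k\le s}e_k(x)^2\le Cs .
\end{equation}

\begin{lemma}\label{le:basic}
We have $\Sigma\ge\pi\Lambda^{-1}$. If $\mu\in V_M$, $\En(\mu)=1$ and $f=f_\mu$, then
\[
c\le\|\nabla f\|_{L^2(B_{r_1})}\le\|\nabla f\|_{L^2(\U)}\le C,\qquad |Q_\mu|\le C,\qquad |u_{\mu,l}|\le Cr^l,
\]
\[
\|\mu\|_2+\|\nabla^2f\|_2+\|\nabla f\|_\infty\le CK,\qquad \|\mu\|_\infty\le CK^2 .
\]
\end{lemma}

\begin{proof}
For any $\mu\in L^2(D)$, Green's formula gives
\begin{equation}\label{eq:green}
4\pi\En(\mu)=\int_\U|\nabla f_\mu|^2+\int_{\C\setminus\U}|\nabla(u_\mu+\overline{v_\mu})|^2 .
\end{equation}
The functions $\log|w|$, $w^{-l}$, $\overline w^{-l}$ are orthogonal for the Dirichlet integral on every centered annulus. The Dirichlet integrals of $w^{-l}$ over $r<|w|<r_1$ and over $|w|>r$ are both comparable to $lr^{-2l}$. This proves the first line of estimates.

For $F\in H^1_0(D)$ we have $2\pi\int\mu F=-\int\nabla f\cdot\nabla F$. By \eqref{eq:green} and duality, $\En(\mu)\ge\pi\langle\mu,(-\Delta_D)^{-1}\mu\rangle$. This gives $\Sigma\ge\pi\Lambda^{-1}$ and $\|\nabla^2f\|_2=2\pi\|\mu\|_2\le CK$. The bound on $\|\mu\|_\infty$ follows from \eqref{eq:heat}. For $|x|\le r$ and $2<p\le\infty$, the interior estimate for Poisson's equation reads
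\begin{equation}\label{eq:interior}
|\nabla f(x)|\le CK\|\nabla f\|_{L^2(B(x,1/K))}+CK^{2/p-1}\|\mu\|_p .
\end{equation}
By the maximum principle $|\nabla f|$ attains its maximum in $\overline{B_r}$, so $\|\nabla f\|_\infty\le CK$.
\end{proof}

The next lemma says that near a point where $f_\mu$ is steep, there is a disk on which it is steep and almost linear.

\begin{lemma}\label{le:flat}
Fix $A>0$ and assume $K\le N$. Let $\mu\in V_M$ be real with $\En(\mu)\le N^A$, let $f=f_\mu$, and suppose $|\nabla f(x)|\ge1$. Then there is $y\in B(x,R^2/(2K))$ such that $L=|\nabla f(y)|\ge|\nabla f(x)|$ and
\[
|\nabla f-\nabla f(y)|\le L/4\quad\text{on }B(y,1/(R^2K)).
\]
\end{lemma}

\begin{proof}
Take an even $\eta\in C_c^\infty(\R)$ equal to one on $[-1,1]$. Cutting off its Fourier transform smoothly, we get an even $\eta_R$ with Fourier support in $[-R,R]$, such that every Schwartz seminorm of $\eta-\eta_R$ is smaller than any power of $1/N$. For $z\in D$ let
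\[
F_z=\sum_k\eta_R(\sqrt{\lambda_k}/K)e_k(z)e_k\in H_0^1(D).
\]
By finite speed of propagation for the wave equation, $F_z$ is supported within distance $R/K$ of $z$. By \eqref{eq:heat}, $\|\nabla F_z\|_2\le CK^2$ and $|\mu(z)-\int F_z\mu|\le1$. Integrating by parts, we obtain
\begin{equation}\label{eq:bern}
|\mu(z)|\le1+CRK\sup_{B(z,R/K)}|\nabla f| .
\end{equation}

Starting from $x$, move to a point within distance $2R/K$ at which $|\nabla f|$ is more than twice as large, and repeat as long as possible. By Lemma \ref{le:basic} this stops after $O(\log N)$ steps, at some point $y$. With $s=1/(RK)$, we have $|\nabla f|\le2L$ on $B(y,s)$, and also $s|\Delta f|\le CL$ there by \eqref{eq:bern}. The interior $C^{1,1/2}$ estimate gives $|\nabla f(z)-\nabla f(y)|\le CL(|z-y|/s)^{1/2}$ for $|z-y|\le s/2$, which implies the claim.
\end{proof}

We also need the asymptotics of $\Sigma^{-1}$. Let $J(x)=(2\pi)^{-2}\int_{|\xi|<1}|\xi|^2e^{i\xi\cdot x}d^2\xi$.

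\begin{lemma}\label{le:weyl}
As $M\to\infty$, we have $\|\Sigma^{-1}-\Lambda/\pi\|_\HS=o(K^3)$. Moreover, the kernels $\sum_{k\le M}\lambda_ke_k(x)e_k(y)$ and $\one_D(x)K^4J(K(x-y))$ differ by $o(K^3)$ in $L^2(\C^2)$.
\end{lemma}

\begin{proof}
Let $g_1\ge g_2\ge\dots$ be the eigenvalues of the positive compact operator $\mu\mapsto-\frac12f_\mu|_D$ on $L^2(D)$. If $F=-\frac12f_\mu|_D$ lies in the span of its first $k$ eigenfunctions, then \eqref{eq:green} gives
\[
\int_D|\nabla F|^2\le\pi\En(\mu)\le\frac{\pi}{g_k}\int_D|F|^2.
\]
Hence $\lambda_k'\le\pi/g_k$. Since $\Sigma$ is a compression of this operator, the min-max principle gives $\Tr\Sigma^{-1}\ge\sum_{k\le M}\lambda_k'/\pi$. The matrix $\Lambda/\pi-\Sigma^{-1}$ is therefore nonnegative, has norm $O(K^2)$, and has trace $o(K^4)$. This proves the first claim.

For the second, consider the statement
\[
\|g(-\Delta_D/K^2)-\one_D\,g(-\Delta/K^2)\|_\HS=o(K).
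\]
It holds for $g(s)=e^{-ts}$ with $t>0$. Indeed, the difference of the two heat kernels has constant sign and is $O(K^2)$. Its integral in $y$ is, up to sign, the probability that Brownian motion from $x$ leaves $D$ in time $O(K^{-2})$, which tends to zero. Linear combinations of these exponentials are dense in $L^2(0,\infty)$. For piecewise continuous, exponentially decaying $g$, both operators have squared Hilbert--Schmidt norm $K^2(\frac{|D|}{4\pi}\int g^2+o(1))$, by Weyl's law. The statement thus extends to $g(s)=s\one_{s\le1}$. Only $o(M)$ indices $k>M$ can have $\lambda_k=K^2$, so the claim follows.
\end{proof}

\section{The Ginibre ensemble in a slowly varying potential}

The functions $\varphi_j(z)=(N^{j+1}/(\pi j!))^{1/2}z^je^{-N|z|^2/2}$, $j\ge0$, are orthonormal in $L^2(\C)$. Let $P$ be the orthogonal projection onto their closed span, and $P_N$ the one onto $\F_N=\operatorname{span}(\varphi_j:j<N)$. We identify operators with their kernels, so that $|P(x,y)|=\frac N\pi e^{-N|x-y|^2/2}$. The eigenvalues form a determinantal process with kernel $P_N$ \cite{gin}, and
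\[
\E\prod_ie^{f(z_i)}=\det\big(\langle e^f\varphi_j,\varphi_k\rangle\big)_{j,k<N}.
\]
Under the density $|\varphi_j|^2$, the variable $N|z|^2$ has the Gamma law with parameter $j+1$. For fixed $0<s<t$, the usual Poisson and Gamma tail bounds give
\begin{equation}\label{eq:tails}
\begin{gathered}
|\varphi_j(z)|\le e^{-cj}\quad(|z|\le s,\ j\ge Nt^2),\\
|\varphi_j(z)|\le e^{-cN|z|^2}\quad(|z|\ge t,\ j\le Ns^2),\qquad \|e^{\sqrt N|z|}\varphi_j\|_2\le e^{C\sqrt{j+1}} .
\end{gathered}
\end{equation}

\begin{definition}
A function $\alpha\in C^1(\C;\C)$ is admissible if $\|\nabla\alpha\|_\infty\le\varepsilon\sqrt N$ and if, on $|z|>r_1$, it is the sum of a bounded holomorphic function and a multiple of $\log|z|$. We write $P_\alpha$ for the orthogonal projection onto $e^\alpha\F_N$.
\end{definition}

Fix a smooth radial function $\chi$ which vanishes near $\overline{B_r}$ and equals one outside $B_{r_1}$. For bounded $\mu$ we can write
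\begin{equation}\label{eq:gauge}
f_\mu=\alpha+\overline\beta,\qquad \alpha=\tfrac12\big(f_\mu+\chi(u_\mu-\overline{v_\mu})\big),\qquad \overline\beta=\tfrac12\big(f_\mu-\chi(u_\mu-\overline{v_\mu})\big).
\end{equation}
By \eqref{eq:ext}, the functions $u_\mu,v_\mu$ and their first derivatives are $O(\|\nabla f_\mu\|_\infty)$ on $|z|\ge r$. So $\alpha$ and $\beta$ are admissible if $\|\nabla f_\mu\|_\infty\le N^{0.44}$. If $\mu$ is real, then $\alpha=\beta$, and the Ginibre ensemble reweighted by $e^{h_N(\mu)}$ is determinantal with kernel $P_\alpha$.

\begin{lemma}\label{le:kernel}
The following hold uniformly over admissible $\alpha$.
\begin{enumerate}
\item[(i)] $\|P_\alpha-P_N\|\le C\varepsilon$, and $P_\alpha(x,x)\le e^{-cN|x|^2}$ for $|x|\ge2$.
\item[(ii)] There is a Hermitian kernel $\Pi^\flat$, vanishing for $|x-y|>R/\sqrt N$, such that $\|\one_{B_{r_3}}(P_\alpha-\Pi^\flat)\|_\HS\le N^{-10}$ and
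\[
cN\one_{|x-y|\le N^{-1/2}}\le|\Pi^\flat(x,y)|\le CNe^{-\sqrt N|x-y|}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\alpha(0)=0$. The kernel $T(x,y)=e^{\alpha(x)-\alpha(y)}P(x,y)$ satisfies
\begin{equation}\label{eq:TP}
|T(x,y)-P(x,y)|\le C\varepsilon Ne^{-2\sqrt N|x-y|}.
\end{equation}
It defines an idempotent which fixes $e^\alpha\F_N$, and $\|T-P\|\le C\varepsilon$ by Schur's test. So for $F\in e^\alpha\F_N$ we have $\|(1-P)F\|_2\le C\varepsilon\|F\|_2$. On $|z|>r_1$ the angular Fourier series of $F$ contains only frequencies less than $N$. Hence $(P-P_N)F=(P-P_N)\one_{B_{r_1}}F$, which has norm at most $e^{-cN}\|F\|_2$ by \eqref{eq:tails}. The two projections have the same rank, so $\|P_\alpha-P_N\|\le C\varepsilon$.

For a unit vector $F\in\F_N$, \eqref{eq:tails} gives $\|e^\alpha F\|_2\ge\frac12e^{-2\sqrt N}$, and $|e^{\alpha(x)}F(x)|\le e^{-cN|x|^2}$ for $|x|\ge2$. This completes (i).

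Let $\Pi$ be the orthogonal projection onto the range of $T$. As in Kerzman and Stein \cite{ks}, the identities $\Pi T=T$ and $\Pi T^*=\Pi$ give $\Pi=T(1+T-T^*)^{-1}$. Expanding the inverse and using \eqref{eq:TP}, we get
\[
|\Pi(x,y)-P(x,y)|\le C\varepsilon Ne^{-\sqrt N|x-y|}.
\]
Let $\Pi^\flat$ be the restriction of this kernel to $|x-y|\le R/\sqrt N$. It remains to bound $(\Pi-P_\alpha)\one_{B_{r_3}}=(1-P_\alpha)T\Pi\one_{B_{r_3}}$ in Hilbert--Schmidt norm. We may insert $\one_{B_{r_4}}$ between $T$ and $\Pi$ at a cost $O(e^{-c\sqrt N})$. Finally,
\[
(1-P_\alpha)T\one_{B_{r_4}}=(1-P_\alpha)e^\alpha(P-P_N)e^{-\alpha}\one_{B_{r_4}}
\]
has norm at most $\sum_{j\ge N}e^{C\sqrt j-cj}$, by \eqref{eq:tails}.
\end{proof}

Write $\kappa_m(\mu_1,\dots,\mu_m)$ for the joint cumulant of $h_N(\mu_1),\dots,h_N(\mu_m)$. It is complex multilinear, and we abbreviate $\kappa_m(\mu,\dots,\mu)$ to $\kappa_m(\mu)$.

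\begin{lemma}\label{le:taylor}
Uniformly over complex $\mu\in L^\infty(D)$ with $\|\nabla f_\mu\|_\infty\le N^{0.43}$,
\[
\E e^{h_N(\mu)}=\exp\Big(\sum_{m=2}^{300}\frac{\kappa_m(\mu)}{m!}+O(N^{-1})\Big).
\]
\end{lemma}

\begin{proof}
Let $s\in\C$ with $|s|\le N^{1/100}$, and decompose $sf_\mu=\alpha+\overline\beta$ as in \eqref{eq:gauge}. If $\E e^{sh_N(\mu)}$ vanished, a nonzero element of $e^\alpha\F_N$ would be orthogonal to $e^\beta\F_N$. This is impossible, since $\|P_\alpha-P_\beta\|<1$. So $\log\E e^{sh_N(\mu)}$ is holomorphic in this disk.

As $f_\mu$ has mean zero on the unit circle, $|sf_\mu(z)|\le\sqrt N(2+|z|)$. Hadamard's inequality and \eqref{eq:tails} bound the real part of the logarithm by $CN^{3/2}$. Carath\'eodory's inequality now gives $|\kappa_m(\mu)|/m!\le CN^{3/2-m/100}$ for all $m$, and we sum over $m>300$.
\end{proof}

\section{The cumulants of the field}

Cumulant expansions are the method of \cite{rv,ahm}. For general test functions, the leading terms of the third and fourth cumulants are boundary integrals \cite{bls}. Our test functions are harmonic near the edge of the spectrum, and we need the much smaller bulk terms. We also need to bound them without differentiating $\mu$.

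\begin{proposition}\label{pr:cum}
For each $m\ge2$ there are a real function $W_m$ on $\C^{m-1}$ with $\int e^{|y|}|W_m(y)|dy<\infty$, and numbers $a_{m,N}=O(N^{-1/2})$, such that for all $\mu_1,\dots,\mu_m\in L^\infty(D)$,
\begin{align*}
\kappa_m(\mu_1,\dots,\mu_m)={}&-\frac{\delta_{m,2}}2\int f_{\mu_1}\mu_2+N^{1-m}\iint W_m(y)\,\mu_1(x)\prod_{i=2}^m\mu_i\Big(x+\frac{y_i}{\sqrt N}\Big)d^2x\,dy\\
&+a_{m,N}\prod_{i=1}^mQ_{\mu_i}+O\Big(e^{-c\sqrt N}\prod_{i=1}^m\|\mu_i\|_\infty\Big).
\end{align*}
Moreover, $\int W_2=-\pi/8$ and $\int W_3=-\pi^2/16$.
\end{proposition}

\begin{proof}
Assume $\|\mu_i\|_\infty\le1$, and write $f_i=f_{\mu_i}$ and $f_I=\prod_{i\in I}f_i$. For small complex $t_2,\dots,t_m$ let $g=\sum t_if_i$. The one-point function $\rho_g$ of the ensemble reweighted by $\prod e^{g(z_i)}$ is the diagonal of $e^gP_N(P_Ne^gP_N)^{-1}P_N$. Therefore $\kappa_m=\int f_1\rho$, where
\[
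\rho(x)=\partial_{t_2}\cdots\partial_{t_m}\rho_g(x)\big|_{t=0}=\sum_{l\ge0}(-1)^l\sum_{I_0,\dots,I_l}(f_{I_0}P_Nf_{I_1}P_N\cdots f_{I_l}P_N)(x,x).
\]
The inner sum is over ordered partitions of $\{2,\dots,m\}$ in which only $I_0$ may be empty. Let $\rho^\infty$ be the same expression with $P$ in place of $P_N$.

For $|x|\le r_4$ we have $\rho(x)=\rho^\infty(x)+O(e^{-cN})$. To see this, replace the factors one at a time from the left. The Gaussian decay of $P$ confines the variables to the left of $P-P_N$ to a disk $B_s$ with $r_4<s<1$, and $\one_{B_s}(P-P_N)$ is exponentially small by \eqref{eq:tails}. Now fix a smooth radial $\theta$, supported in $B_{r_4}$ and equal to one on $B_{r_3}$. We must compute $\int\theta f_1\rho^\infty$ and $\int(1-\theta)f_1\rho$.

\vspace{0.2cm}

\emph{The bulk term.} By scaling we may take $N=1$ while studying $\rho^\infty$. First replace $f_i$ by the plane wave $e^{i\xi_i\cdot z}=e^{a_iz+b_i\overline z}$, so that $|\xi_i|^2=-4a_ib_i$. Removing the factor $e^{-|z|^2/2}$, the operator $Pe^{az+b\overline z}$ acts on entire functions by $F(z)\mapsto e^{a(z+b)}F(z+b)$. By translation invariance, $\rho^\infty(x)=s_me^{i(\xi_2+\dots+\xi_m)\cdot x}$, where
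\begin{equation}\label{eq:symbol}
s_m=\frac1\pi\sum_{l\ge0}(-1)^l\sum_{I_0,\dots,I_l}\exp\Big(\sum_{1\le p\le q\le l}b_{I_p}a_{I_q}\Big).
\end{equation}
Here $a_I=\sum_{i\in I}a_i$, and similarly for $b_I$ and $\xi_I$. We view $s_m$ as an entire function of the $a_i$ and $b_i$. The real part of each exponent is $-\frac18\sum_p|\xi_{I_p}|^2-\frac18|\sum_p\xi_{I_p}|^2$ for real $\xi$. Hence $s_m$ is bounded on every tube, that is, whenever the coordinates of $\xi$ have bounded imaginary parts.

Put $\xi_1=-\sum_{i\ge2}\xi_i$, and define $a_1,b_1$ accordingly. For test functions in $C_c^\infty$, the integral $\int f_1\rho^\infty$ is a joint cumulant of the infinite Ginibre process. So $s_m$ is invariant under permutations of $\xi_1,\dots,\xi_m$. By reflection symmetry it is also invariant under exchanging $a$ and $b$. If $a_1=0$, the terms of \eqref{eq:symbol} indexed by $(\emptyset,I_1,\dots,I_l)$ and by $(I_1,\dots,I_l)$ cancel, and these pairs exhaust the sum. It follows that $s_m$ vanishes on all the hyperplanes $a_i=0$ and $b_i=0$, $1\le i\le m$. For $m\ge3$ these $2m$ hyperplanes are distinct. Since also $s_2=(1-e^{-|\xi_2|^2/4})/\pi$, we obtain for every $m\geq 2$
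\[
s_m=\delta_{m,2}\frac{|\xi_2|^2}{4\pi}+w_m\prod_{i=1}^m|\xi_i|^2
\]
with $w_m$ entire.

On every tube, $|w_m|\le C\prod_{i\ge2}(1+|\operatorname{Re}\xi_i|)^{-2}$. This is explicit for $m=2$. For $m\ge3$, divide by the linear forms one at a time, using the maximum principle near their zero sets. The bound is square integrable. By the Paley--Wiener theorem,
\[
(-2\pi)^mw_m(\xi)=\int W_m(y)e^{i\sum_{j\ge2}\xi_j\cdot y_j}dy
\]
with $e^{2|y|}W_m\in L^2$, so that $e^{|y|}W_m\in L^1$.

We have $w_2(0)=-1/(32\pi)$. For $m=3$, $\xi_2=\xi_3$ and $x=-|\xi_2|^2/4$, formula \eqref{eq:symbol} gives
\[
\pi s_3=1-2e^x+2e^{3x}-e^{4x}=-2x^3+O(x^4),
\]
so $w_3(0)=1/(128\pi)$. These values give $\int W_2$ and $\int W_3$.

By Fourier inversion and scaling, $\int f_1\rho^\infty$ equals the first two terms in the proposition whenever the $f_i$ are Schwartz functions and $\mu_i=\Delta f_i/2\pi$. By mollification, the same holds for compactly supported $f_i$ with bounded Laplacians. We apply this to $\theta f_1$ and to $f_2,\dots,f_m$ cut off smoothly outside $\U$; the latter cutoffs change $\rho^\infty$ on $B_{r_4}$ by $O(e^{-cN})$. Any term containing a derivative of a cutoff requires $|y|\ge c\sqrt N$. Thus $\int\theta f_1\rho^\infty$ equals the first two terms up to $O(e^{-c\sqrt N})$.

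\vspace{0.2cm}

\emph{The edge term.} Write $g=Q\log|z|+u+\overline v$ outside $B_r$, and let $j_0=\lceil Nr_2^2\rceil$. Put $p_j=q_j=\varphi_j$ for $j<j_0$, and
\[
p_j=P(\chi e^{-u}\varphi_j),\qquad q_j=P(\chi e^{-v}\varphi_j)\qquad(j_0\le j<N).
\]
These functions lie in $\F_N$, since only angular frequencies at most $j$ occur. H\"ormander's inequality $\|(1-P)F\|_2\le N^{-1/2}\|(\overline\partial+Nz/2)F\|_2$ and \eqref{eq:tails} show that omitting $P$ changes them by $O(e^{-cN})$ in $L^2$. By \eqref{eq:tails} this remains true with any fixed polynomial weight.

Consider the matrix $\langle e^gp_j,q_k\rangle$, up to errors $O(e^{-cN})$. If $j\ge j_0>k$, its entry is $\int\chi|z|^Q\varphi_j\overline{e^v\varphi_k}$, which vanishes by angular integration. The case $k\ge j_0>j$ is the same. If $j,k\ge j_0$, the entry is $\delta_{j,k}\int|z|^Q|\varphi_j|^2$. When the $|t_i|$ are below a small constant, both diagonal blocks are within $1/2$ of the identity. So $(p_j)$ and $(q_j)$ are bases of $\F_N$, and we can use them to compute $\rho_g$.

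The indices $j<j_0$ are negligible outside $B_{r_3}$, and the angular mean of $f_1$ there is $Q_{\mu_1}\log|z|$. Let $X_j$ have the law of $\log|z|$ under $|\varphi_j|^2$, and let $\omega(s)=(1-\theta(e^s))s$. We get
\[
\int(1-\theta)f_1\rho_g=Q_{\mu_1}\sum_{j=j_0}^{N-1}\frac{\E[\omega(X_j)e^{QX_j}]}{\E e^{QX_j}}+O(e^{-cN}).
\]
Here $Q=\sum_{i\ge2} t_iQ_{\mu_i}$, and the error can be differentiated by Cauchy's formula. This gives the third term of the proposition, with $a_{m,N}$ the sum over $j$ of the joint cumulants of $\omega(X_j)$ and $m-1$ copies of $X_j$.

The first two derivatives of $\omega$ are bounded, and $X_j-\frac12\log(j/N)$ is $O(N^{-1/2})$ in every $L^q$, $q<\infty$. Hence $a_{m,N}=O(N^{1-m/2})$. For $m=2$ the summand is $\omega'(\frac12\log\frac jN)/(4j)+O(N^{-3/2})$. Therefore $a_{2,N}=\frac12(\omega(0)-\omega(\log r_2))+O(N^{-1/2})$, and both values of $\omega$ are zero.
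\end{proof}

\section{Localizing the characteristic function}

In this section we assume that $M^5/n^4$ converges to a positive finite limit, so that $K$ is of order $N^{2/5}$. Proposition \ref{pr:cum} and Lemma \ref{le:basic} give
\begin{equation}\label{eq:cov}
(1-o(1))\Sigma\le\Sigma_N\le(1+o(1))\Sigma .
\end{equation}

\begin{definition}
Choose a basis $\nu_1,\dots,\nu_M$ of real functions in $V_M$ for which $Y=(h_N(\nu_k))_{k\le M}$ has identity covariance. For $t\in\C^M$ let $\mu_t=\sum t_k\nu_k$, $f_t=f_{\mu_t}$ and $Q_t=Q_{\mu_t}$. With $p=10^4$, put
\[
\tn t=|Q_t|+K^{-1}\|\nabla f_t\|_{L^p(\U)}+K^{-2}\|\mu_t\|_p,\qquad \G=\{t\in\R^M:\tn t\le R\}.
\]
We denote by $Z$ a standard Gaussian vector in $\R^M$, independent of $Y$.
\end{definition}

Note that $\En(\mu_t)$ is comparable to $|t|^2$. By Lemma \ref{le:basic} and \eqref{eq:interior},
\begin{equation}\label{eq:good}
|t|\le CK\tn t\quad(t\in\C^M),\qquad \|\nabla f_t\|_\infty\le R^2K\quad(t\in\G+i\G).
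\end{equation}
We first record two consequences of the inequalities of Brascamp and Lieb. Quadratic forms are identified with symmetric matrices.

\begin{lemma}\label{le:bl}
Let $I\in C^2(\R^M)$ be even, with Hessian bounded below by a matrix $A>0$.
\begin{enumerate}
\item[(i)] For every matrix $B\ge0$,
\[
\int e^{-I}\le\Big(\frac{\det(A+B)}{\det A}\Big)^{1/2}\int e^{-I(b)-b\cdot Bb/2}db .
\]
\item[(ii)] If $A\ge c$ and $b$ has density proportional to $e^{-I}$, then $\E\tn b^q\le(C\sqrt q)^q$ for $q\ge p$, and $\mathbb P(b\notin\G)\le e^{-c'R^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite[Theorems 4.1 and 5.1]{bl}, under a density proportional to $e^{-I}$ the absolute moments of order $q\geq1$ of each linear functional are at most those under the centered Gaussian law with covariance $A^{-1}$. Applied to $I+sb\cdot Bb/2$, this gives
\[
-\frac d{ds}\log\int e^{-I-sb\cdot Bb/2}\le\frac12\Tr B(A+sB)^{-1}.
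\]
Integrating over $s\in[0,1]$ proves (i). For (ii), the functionals $Q_b$, $K^{-1}\nabla f_b(x)$ and $K^{-2}\mu_b(x)$ have norm at most $C$, by Lemma \ref{le:basic}. Minkowski's inequality gives the moment bound. The tail bound follows on taking $q$ to be a small multiple of $R^2$.
\end{proof}

Next we show that a tiny amount of noise can be added to $Y$. The proof is the integration by parts of Malliavin calculus.

\begin{lemma}\label{le:noise}
There is a constant $A_0\ge1$ such that, with $\tau=N^{-A_0}$, we have $\TV(Y,Y+\tau Z)\to0$.
\end{lemma}

\begin{proof}
View $Y_k$ as a function of $(z_1,\dots,z_N)\in\R^{2N}$ and let $\Gamma_{kl}=\nabla Y_k\cdot\nabla Y_l$. Then $b\cdot\Gamma b=\sum_i|\nabla f_b(z_i)|^2$. By Lemmas \ref{le:basic} and \ref{le:flat}, for every unit vector $b$ there is a disk of radius $1/(R^2K)$ in $B_{r_2}$ on which $|\nabla f_b|\ge c$. The probability that a set $\Omega$ contains no eigenvalue is at most $\exp(-\int_\Omega P_N(x,x))$. By a union bound over a grid, with probability tending to one every such disk contains an eigenvalue. On that event $\Gamma\ge c_1$ for a constant $c_1>0$.

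Let $\zeta\in[0,1]$ be a fixed Lipschitz function of the least eigenvalue of $\Gamma$, equal to zero below $c_1/2$ and to one above $c_1$. For a unit vector $w$, the vector field $X=\zeta\sum_k(\Gamma^{-1}w)_k\nabla Y_k$ satisfies $X\cdot\nabla (F(Y))=\zeta\,\partial_wF(Y)$. It is locally in $W^{1,2}$, and
\[
|X|\le N^C,\qquad |\operatorname{div}X|\le N^C\sum_{i,k}|\nabla^2f_{\nu_k}(z_i)|.
\]
The logarithmic gradient of the eigenvalue density is at most $C\sum_{i\ne j}|z_i-z_j|^{-1}+CN\sum_i|z_i|$. All these bounds have expectation at most $N^C$, because $P_N(x,x)\le N/\pi$ and the two-point function is at most $P_N(x,x)P_N(y,y)$. Integrating by parts gives $|\E\zeta\partial_wF(Y)|\le N^C\|F\|_\infty$ for $F\in C_c^\infty(\R^M)$. Hence $\TV(Y,Y+\tau Z)\le\E(1-\zeta)+N^C\tau\E|Z|$.
\end{proof}

We fix this $\tau$. The following is the main estimate of the paper.

\begin{proposition}\label{pr:loc}
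For $a,b\in\R^M$ let $\psi_a(b)=\E e^{(a+ib)\cdot Y}/\E e^{a\cdot Y}$. For large $N$ and all $a\in\G$,
\[
\int_{\R^M\setminus\G}|\psi_a(b)|^2e^{-\tau^2|b|^2}db\le e^{-R}\int_{\R^M}|\psi_a(b)|^2e^{-\tau^2|b|^2}db .
\]
\end{proposition}

\begin{proof}
Denote the integrand by $e^{-I(b)}$. Write $f_a=2\operatorname{Re}\alpha$ as in \eqref{eq:gauge}. By \eqref{eq:good}, $\alpha$ is admissible; let $\Pi^\flat$ be the kernel from Lemma \ref{le:kernel}. We abbreviate
\[
f=f_b,\qquad f_{xy}=f(x)-f(y),\qquad \ell_0=R/\sqrt N,\qquad \ell=R^2/K,
\]
and note that $\ell_0=o(\ell)$. The $\ell$-neighborhood of a set $\Omega$ is denoted by $\Omega^+$.

\vspace{0.2cm}

\emph{Step 1: $I$ has a nonnegative local density.} The operator
\[
S=e^{-if/2}P_\alpha e^{if/2}-e^{if/2}P_\alpha e^{-if/2},\qquad S(x,y)=-2i\sin(f_{xy}/2)P_\alpha(x,y),
\]
is a difference of two projections of rank $N$. If $\vartheta_k$ are the principal angles between their ranges, its nonzero eigenvalues are the nonzero numbers $\pm\sin\vartheta_k$. On the other hand $|\psi_a(b)|$ is the modulus of the determinant of $P_\alpha e^{if}P_\alpha$ on $e^\alpha\F_N$, which is $\prod\cos\vartheta_k$. So
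\begin{equation}\label{eq:I}
I(b)=\tau^2|b|^2+\sum_{j\ge1}\frac1{2j}\int S^{2j}(x,x)\,d^2x,
\end{equation}
and $\int_\Omega S^{2j}(x,x)=\|\one_\Omega S^j\|_\HS^2\ge0$ for every $\Omega$. If $j\le20$ and $\Omega^+\subset B_{r_3}$, then replacing $P_\alpha$ by $\Pi^\flat$ in this last quantity changes it by $O(N^{-9})$. This follows by replacing the factors one at a time from the left, since $\Pi^\flat$ has range $\ell_0$.

\vspace{0.2cm}

\emph{Step 2: bad cells.} Tile the plane by squares of side $\ell$. Those contained in $B_{r_3}$ will be called cells; there are fewer than $N$ of them. A cell is bad for $b$ if the integral of $S^2(x,x)$ over it exceeds $R^5$. For a set $\bad$ of cells, let $\Omega_\bad$ consist of the points of $B_{r_2}$ at distance more than $4\ell$ from all cells in $\bad$.

Suppose that $|b|\le N/\tau$ and that $\bad$ is the set of bad cells. We claim that
\begin{equation}\label{eq:small}
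|\nabla f|\le R^5K\quad\text{within distance $2\ell$ of }\Omega_\bad .
\end{equation}
If not, Lemma \ref{le:flat} gives a disk $B(y,1/(R^2K))$, covered by at most four cells and meeting no bad one, on which $|\nabla f-\nabla f(y)|\le L/4$, where $L=|\nabla f(y)|>R^5K$. Let $x$ be in the concentric disk of half the radius. Along rays from $x$ making an angle at most $\pi/4$ with $\nabla f(y)$, the derivative of $f$ is between $L/4$ and $2L$. Consequently
\[
\int4\sin^2(f_{xz}/2)|\Pi^\flat(x,z)|^2d^2z\ge cN^2\int_{|z-x|\le N^{-1/2}}\sin^2(f_{xz}/2)\,d^2z\ge c\min(L^2,N).
\]
Integrating over $x$ gives at least $cR^6$. As this exceeds $4R^5+1$, one of the four cells is bad. This contradiction proves \eqref{eq:small}.

\vspace{0.2cm}

\emph{Step 3: convex comparison functions.} Define the quadratic forms
\[
q_\Omega(b)=\int_\Omega\int_\C f_{xy}^2\,|\Pi^\flat(x,y)|^2\,d^2y\,d^2x .
\]
They satisfy
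\begin{equation}\label{eq:q}
\Tr q_\Omega\le CK^2|\Omega|,\qquad q_{B_{r_2}}(b)\ge c|b|^2 .
\end{equation}
The first bound holds because the linear functional $b\mapsto f_{xy}$ has norm at most $CK|x-y|$. For the second, restrict to $y=x+w$ with $|w|\le N^{-1/2}$. Then use $\|\nabla f\|_{L^2(B_{r_1})}\ge c|b|$ and $\|f(\cdot+w)-f-w\cdot\nabla f\|_2\le C|w|^2K|b|$, both from Lemma \ref{le:basic}.

Choose a smooth even function $\phi_1$ with $1\le\phi_1''\le2$ and $\phi_1(s)=4\sin^2(s/2)$ for $|s|\le1/2$. Choose a smooth odd function $\phi_2$ with $\phi_2(s)=2\sin(s/2)$ for $|s|\le\varepsilon$ and $|\phi_2^{(k)}|\le C\varepsilon^{1-k}$ for $k=0,1,2$. Let $\widetilde S(x,y)=-i\phi_2(f_{xy})\Pi^\flat(x,y)$. For every set $\bad$ of cells define the real, even function
\[
I_\bad(b)=\tau^2|b|^2+\frac12\int_{\Omega_\bad^+}\int_\C\phi_1(f_{xy})|\Pi^\flat(x,y)|^2\,d^2y\,d^2x+\sum_{j=2}^{20}\frac1{2j}\int_{\Omega_\bad}\widetilde S^{2j}(x,x)\,d^2x .
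\]
If $|b|\le N/\tau$ and $\bad$ is its set of bad cells, then the modifications of the sine have no effect here, by \eqref{eq:small} and $R^5K\ell_0\le\varepsilon$. The bad cells are disjoint from $\Omega_\bad^+$. Step 1 therefore gives
\begin{equation}\label{eq:lower}
I(b)\ge I_\bad(b)+\tfrac12R^5|\bad|-1 .
\end{equation}

Now let $\Omega\subset B_{r_2}$ and $2\le j\le20$. The integral $\int_\Omega\widetilde S^{2j}(x,x)$ runs over cycles of $2j$ points, all within $40\ell_0$ of $\Omega$. Differentiate it twice in a direction $b'$, and write $g=f_{b'}$. The second derivative of the product of the factors $\phi_2$ is at most $C\varepsilon^2$ times the sum of $g_{xy}^2$ over the edges of the cycle. Fixing one edge and integrating out the other points bounds the result by
\[
C\varepsilon^2N^2\int_{\operatorname{dist}(x,\Omega)\le40\ell_0}\int_{|y-x|\le\ell_0}g_{xy}^2\le C\varepsilon^2R^4q_{\Omega^+}(b')\le\tfrac1{100}q_{\Omega^+}(b').
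\]
In the first inequality we cut $[x,y]$ into $\lceil R\rceil$ equal pieces, and used Cauchy--Schwarz and the lower bound on $|\Pi^\flat|$. The integral $\int_\Omega\widetilde S^{2j}(x,x)$ vanishes together with its gradient at $b=0$, so its absolute value is at most $q_{\Omega^+}(b)/100$. We conclude that on all of $\R^M$,
\begin{equation}\label{eq:convex}
\operatorname{Hess}I_\bad\ge2\tau^2+\tfrac14q_{\Omega_\bad^+},\qquad I_\emptyset\le I_\bad+q_{\bad^*},
\end{equation}
where $\bad^*$ is the $6\ell$-neighborhood of the union of the cells in $\bad$.

\vspace{0.2cm}

\emph{Step 4: the upper bound.} Let $\mathcal Z=\int e^{-I_\emptyset}$. We apply Lemma \ref{le:bl}(i) to $I_\bad$, with $A=2\tau^2+\frac14q_{\Omega_\bad^+}$ and $B=2q_{\bad^*}$. By \eqref{eq:q} we have $c\le A+B\le CK^2$ and $\Tr B\le CR^4|\bad|$. So the matrix $T=(A+B)^{-1/2}B(A+B)^{-1/2}$ has spectrum in $[0,1-N^{-C}]$ and trace at most $CR^4|\bad|$. On this interval $-\log(1-x)\le Cx\log N$. Since $\det(A+B)/\det A=\det(1-T)^{-1}$, we get from \eqref{eq:convex}
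\[
\int e^{-I_\bad}\le e^{CR^4|\bad|\log N}\mathcal Z .
\]
Together with \eqref{eq:lower}, this shows that the vectors $|b|\le N/\tau$ with at least one bad cell contribute to $\int e^{-I}$ at most
\[
e\mathcal Z\sum_{k\ge1}N^ke^{-kR^5/2+CkR^4\log N}\le e^{-R^4}\mathcal Z .
\]
The vectors $|b|\le N/\tau$ which have no bad cell and lie outside $\G$ contribute at most $e^{1-cR^2}\mathcal Z$, by Lemma \ref{le:bl}(ii) applied to $I_\emptyset$. The vectors $|b|>N/\tau$ contribute at most $e^{-N^2/2}(2\pi/\tau^2)^{M/2}$. This is less than $e^{-N}\mathcal Z$, because $I_\emptyset(b)\le CK^2|b|^2$. Altogether,
\begin{equation}\label{eq:upper}
\int_{\R^M\setminus\G}e^{-I}\le e^{-cR^2}\mathcal Z .
\end{equation}

\emph{Step 5: the lower bound.} It remains to show that discarding the edge of the spectrum has cost little. Consider the quadratic form
\[
\mathfrak e(b)=Q_b^2+\sum_{l\ge1}l^2r_1^{-2l}|u_{\mu_b,l}|^2 .
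\]
By Lemma \ref{le:basic}, its $k$th largest eigenvalue is at most $Ce^{-ck}$. Lemma \ref{le:bl}(i) therefore gives
\[
\mathcal Z\le e^{C\log^2N}\int e^{-I_\emptyset-N^{30}\mathfrak e}.
\]
Under the probability density proportional to the last integrand, the Brascamp--Lieb inequality gives $\E[N^{30}\mathfrak e]\le M$. So with probability at least $1/2$ we have both $b\in\G$ and $\mathfrak e(b)\le N^{-20}$.

For such $b$ we have $|f(x)|\le CN^{-10}(1+|x|)$ on $|x|\ge r_1$. It follows that $\|\one_{\C\setminus B_{r_2}}S\|_\HS\le N^{-9}$. Indeed, for $|y|\ge r_1$ we use this bound on $f$ and the tail bound in Lemma \ref{le:kernel}(i), and for $|y|<r_1$ we use Lemma \ref{le:kernel}(ii). By \eqref{eq:good}, $|f_{xy}|\le\varepsilon$ whenever $|x-y|\le\ell_0$, so Schur's test gives $\|S\|\le C\varepsilon$. In \eqref{eq:I}, the terms with $j>20$ thus contribute $O(N\varepsilon^{40})=o(1)$, and the region $|x|\ge r_2$ contributes $o(1)$. Hence $I(b)\le I_\emptyset(b)+1$ for these $b$. This proves $\int e^{-I}\ge e^{-C\log^2N}\mathcal Z$, and comparison with \eqref{eq:upper} finishes the proof.
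\end{proof}

\section{The two transitions in total variation}

Until we reach Theorem \ref{th:gauss} we keep the assumptions of the previous section, and put
\[
\sigma^2=\lim_{N\to\infty}a_*M^5/n^4,
\]
with $a_*$ as in \eqref{eq:intro}. Let $\kappa=(\kappa_3(\nu_i,\nu_j,\nu_k))_{i,j,k\le M}$. We write $\|\kappa\|_{\mathrm{op}}$ for its norm as a map from $\R^M$ to the space of matrices with the Hilbert--Schmidt norm.

\begin{lemma}\label{le:third}
We have $\|\kappa\|_\HS^2\to6\sigma^2$ and $\|\kappa\|_{\mathrm{op}}\to0$.
\end{lemma}

\begin{proof}
The last two terms in Proposition \ref{pr:cum} contribute $O(N^{-1/2})$ in Hilbert--Schmidt norm, so we consider only the term with $W_3$. Let $\mathcal C(x,y)=\sum_k\nu_k(x)\nu_k(y)$. This is the kernel of the operator on $V_M$ with matrix $\Sigma_N^{-1}$. Its operator norm is $O(K^2)$, its $L^2$ norm is $O(K^3)$, and $|\mathcal C|\le CK^4$ by Lemma \ref{le:basic}. For a unit vector $b$ and any $w,w'\in\C$,
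\[
\sum_{k,l}\Big(\int\mu_b\,\nu_k(\cdot+w)\nu_l(\cdot+w')\Big)^2\le CK^2\int\mu_b(x)^2\,\mathcal C(x+w,x+w)\,d^2x\le CK^8 .
\]
Hence $\|\kappa\|_{\mathrm{op}}\le CK^4/N^2+o(1)\to0$.

For $\mu\in V_M\subset H_0^1(D)$ we have
\begin{equation}\label{eq:shift}
\|\mu(\cdot+w)-\mu\|_2\le K|w|\,\|\mu\|_2 .
\end{equation}
The squared Hilbert--Schmidt norm is $N^{-4}$ times an integral of three translates of $\mathcal C$ against $W_3\otimes W_3$. By \eqref{eq:shift}, removing the translations costs $O(N^{-4}K^{11}/\sqrt N)=o(1)$. By \eqref{eq:cov} and Lemma \ref{le:weyl}, $\mathcal C$ is within $o(K^3)$ of $\pi^{-1}\one_D(x)K^4J(K(x-y))$ in $L^2$. Thus
\[
\|\kappa\|_\HS^2=\frac{\pi^4}{256N^4}\iint\mathcal C^3+o(1)=\frac{\pi|D|K^{10}}{256N^4}\int J^3+o(1).
\]
Now $(2\pi)^4\int J^3$ is the integral of $|\xi|^2|\xi'|^2|\xi+\xi'|^2$ over the region where all three lengths are less than one. Scaling out the longest of them, this equals
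\[
\frac{3\pi}5\cdot4\int_0^{\pi/3}\int_{1/(2\cos\vartheta)}^1s^3(s^2-2s\cos\vartheta+1)\,ds\,d\vartheta=\frac{3\pi}5\Big(\frac{5\pi}9-\frac{7\sqrt3}8\Big)=24\pi^2a_* .
\]
Weyl's law gives $|D|K^{10}/N^4\sim1024\pi M^5/n^4$, and the claim follows.
\end{proof}

Let $\gamma$ be the law of $Z$, and let $d\gamma_\C=\pi^{-M}e^{-|t|^2}dt$ on $\C^M$. We use the Segal--Bargmann transform \cite{bar},
\[
\B F(t)=\int F(y)e^{t\cdot y-t\cdot t/2}\,d\gamma(y).
\]
It is an isometry from $L^2(\gamma)$ into $L^2(\gamma_\C)$, and it sends Hermite polynomials to monomials. Put
\[
\Theta(t)=\kappa_3(\mu_t)/6,\qquad H=\B^{-1}\Theta .
\]
Then $H$ is a real element of the third Wiener chaos, and $\int H^2d\gamma=\|\kappa\|_\HS^2/6\to\sigma^2$.

\begin{proposition}\label{pr:lr}
Let $\mathcal L$ be the density of $Y+\tau Z$ with respect to $\gamma$. Under $\gamma$, the variable $H$ converges in law to $\mathcal N(0,\sigma^2)$, and $\mathcal L-e^{H-\sigma^2/2}\to0$ in probability.
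\end{proposition}

\begin{proof}
\emph{Step 1: the transform of $\mathcal L$.} Let $\G_\C=\G+i\G$. This set is convex, and $\gamma_\C(\G_\C)\to1$ by Lemma \ref{le:bl}(ii). By Lemma \ref{le:taylor} and \eqref{eq:good}, uniformly on $\G_\C$,
\[
\B\mathcal L(t)=e^{(\tau^2-1)t\cdot t/2}\,\E e^{t\cdot Y}=e^{\Theta(t)+\Psi(t)+o(1)},\qquad\Psi(t)=\sum_{m=4}^{300}\frac{\kappa_m(\mu_t)}{m!}.
\]
In Proposition \ref{pr:cum}, apply H\"older's inequality with one factor in $L^2$ and the others in $L^{2(m-1)}$. Since $N^{1-m}K^{2m-1}$ is of order $N^{(3-m)/5}$, we get on all of $\C^M$
\[
|\nabla\Psi(t)|\le CN^{-1/5}(1+\tn t)^{299},\qquad|\nabla\Theta(t)|\le CK^{-4}\|\mu_t\|_4^2+CN^{-1/2}\tn t^2 .
\]
The polynomial $\Psi$ has mean zero under $\gamma_\C$, so $\Psi\to0$ in $L^2(\gamma_\C)$ by the Gaussian Poincar\'e inequality. We claim that for each fixed $s>0$,
\begin{equation}\label{eq:ui}
\int_{\G_\C}e^{s|\Psi|}d\gamma_\C+\int_{\G_\C}e^{s|\Theta|}d\gamma_\C\le C_s .
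\end{equation}
On $\G_\C$ the function $\Psi$ is $1$-Lipschitz. Extending it to a Lipschitz function on $\C^M$ and using Gaussian concentration bounds the first integral. The same argument bounds the second by $e^{C_sR^4}$. It gives the bound $C_s$ if we restrict further to the convex set $\{\|\mu_t\|_4\le C_1K^2\}$, with $C_1$ a large constant. The complement of that set has probability at most $e^{-cK}$, since by Lemma \ref{le:basic} the function $K^{-2}\|\mu_t\|_4$ has bounded mean and Lipschitz constant $O(K^{-1/2})$. As $R^4=o(K)$, Cauchy--Schwarz gives \eqref{eq:ui}.

Let $\Phi_k=\B^{-1}\sum_{j\le k}\Theta^j/j!$. Since $|e^\Theta-\B\Phi_k|\le2^{-k}e^{2|\Theta|}$, it follows from \eqref{eq:ui} that
\[
\limsup_N\|\B\mathcal L-\B\Phi_k\|_{L^2(\G_\C,\gamma_\C)}\le C2^{-k}.
\]
For fixed $a$, the function $|\B\mathcal L(a+ib)|^2e^{-|b|^2}$ is proportional to $|\psi_a(b)|^2e^{-\tau^2|b|^2}$. So Proposition \ref{pr:loc} and \eqref{eq:ui} show that the $\gamma_\C$-integral of $|\B\mathcal L|^2$ over $\{a\in\G,\ b\notin\G\}$ tends to zero. The same holds for $\B\Phi_k$, which is bounded in $L^4(\gamma_\C)$ by hypercontractivity. Therefore
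\begin{equation}\label{eq:L2}
\limsup_N\|\B(\mathcal L-\Phi_k)\|_{L^2(\G+i\R^M,\gamma_\C)}\le C2^{-k}.
\end{equation}

\emph{Step 2: back to $L^1$.} Let $F=\mathcal L-\Phi_k$. For each $a\in\R^M$, Plancherel's theorem gives
\[
\pi^{-M}\int|\B F(a+ib)|^2e^{-|a|^2-|b|^2}db=\int F(y)^2\,w_y(a)\,d\gamma(y),
\]
where $w_y(a)=(2/\pi)^{M/2}e^{-2|a-y/2|^2}$ is a probability density in $a$. Under the measure $w_y(a)\,da\,d\gamma(y)$, the variable $a$ has the law of $Z/\sqrt2$. We have $\int Fd\gamma=0$, and the negative part of $F$ is at most $|\Phi_k|$. Splitting according to whether $a\in\G$ and using Cauchy--Schwarz, we get
\[
\tfrac12\|F\|_{L^1(\gamma)}\le\|\B F\|_{L^2(\G+i\R^M,\gamma_\C)}+\|\Phi_k\|_{L^2(\gamma)}\,\mathbb P(Z/\sqrt2\notin\G)^{1/2}.
\]
By \eqref{eq:L2}, $\limsup_N\|\mathcal L-\Phi_k\|_{L^1(\gamma)}\le C2^{-k}$.

\vspace{0.2cm}

\emph{Step 3: identifying $\Phi_k$.} The contraction of two copies of $\kappa$ along one or two indices has Hilbert--Schmidt norm at most $\|\kappa\|_{\mathrm{op}}\|\kappa\|_\HS$, which tends to zero. In a fixed Wiener chaos, convergence of the variance and vanishing of these contractions imply asymptotic normality \cite{np}. This proves the first assertion.

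The product formula for Hermite polynomials reads
\[
\B\big(H\cdot\B^{-1}\Theta^j\big)=\sum_{l=0}^3\frac1{l!}\nabla^l\Theta\cdot\nabla^l(\Theta^j).
\]
The term $l=0$ is $\Theta^{j+1}$. The terms with $l=3$ in which all derivatives fall on the same factor of $\Theta^j$ add up to $j\Theta^{j-1}\|\kappa\|_\HS^2/6$. Every other term contains one of the contractions above, so it tends to zero in $L^2(\gamma_\C)$. This is asymptotically the recurrence of the Hermite polynomials $\mathrm{He}_j$. By induction, $\B^{-1}\Theta^j-\sigma^j\mathrm{He}_j(H/\sigma)\to0$ in probability. Since $\sum_j\sigma^j\mathrm{He}_j(x/\sigma)/j!=e^{x-\sigma^2/2}$ locally uniformly, we finish by letting $N\to\infty$ and then $k\to\infty$.
\end{proof}

We can now prove our main results. Recall that $D$ is a Lipschitz domain with $\overline D\subset\U$, that $n=N|D|/\pi$, and that $\TV$ takes values in $[0,1]$.

\begin{theorem}\label{th:gauss}
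As $N\to\infty$, uniformly in $M\ge1$,
\[
\inf_{\mathbf g}\TV(\mathbf h_{N,M},\mathbf g)=\erf\Bigg(\sqrt{\frac{a_*M^5}{8\,n^4}}\Bigg)+o(1),
\]
where the infimum is over all Gaussian vectors $\mathbf g$ in $\R^M$. The same formula holds for $\TV(\mathbf h_{N,M},\mathcal N(0,\Sigma_N))$.
\end{theorem}

\begin{proof}
Both distances are nondecreasing in $M$, as one sees by taking marginals. The claimed profile increases continuously from $0$ to $1$ as a function of $M^5/n^4$. It is therefore enough to treat the case $a_*M^5/n^4\to\sigma^2\in(0,\infty)$.

The vector $Y$ is an invertible linear image of $\mathbf h_{N,M}$, and by Lemma \ref{le:noise} we may replace it by $Y'=Y+\tau Z$. With $X$ a standard Gaussian variable, Proposition \ref{pr:lr} gives
\begin{equation}\label{eq:erf}
\TV(Y',Z)=\int(1-\mathcal L)_+d\gamma\to\E\big(1-e^{\sigma X-\sigma^2/2}\big)_+=\erf(\sigma/\sqrt8).
\end{equation}
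This proves the second assertion. The limit law of $\mathcal L$ has mean one, so $\mathcal L$ is uniformly integrable. Consequently $H(Y')$ converges in law to $\mathcal N(\sigma^2,\sigma^2)$.

It remains to show that no other Gaussian vector does better. Let $\mathbf g=w+AZ$ with $A\ge0$ be a sequence for which $\TV(Y',\mathbf g)$ stays away from one. By uniform integrability of $\mathcal L$, so does $\TV(Z,\mathbf g)$. Hence the Hellinger affinity
\[
\det\big(2A(1+A^2)^{-1}\big)^{1/2}\exp\big(-\tfrac14w\cdot(1+A^2)^{-1}w\big)
\]
is bounded below, which forces $|w|+\|A-1\|_\HS\le C$. The transform of $y\mapsto H(w+Ay)-H(y)$ is
\[
\Theta(w+At)-\Theta(t)+\frac12\sum_{i,j,k}\kappa_{ijk}(w+At)_i(A^2-1)_{jk}.
\]
After expanding, in every term $\kappa$ is contracted in one index with $w$ or $A-1$, or in two indices with $A^2-1$. So its $L^2(\gamma_\C)$ norm is $O(\|\kappa\|_{\mathrm{op}})$, and $H(\mathbf g)$ converges in law to $\mathcal N(0,\sigma^2)$. The event $\{H>\sigma^2/2\}$ then shows that $\liminf\TV(Y',\mathbf g)\ge\erf(\sigma/\sqrt8)$.
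\end{proof}

\begin{theorem}\label{th:gff}
As $N\to\infty$, uniformly in $M\ge1$,
\[
\TV(\mathbf h_{N,M},\mathbf h_M)=\erf\Bigg(\sqrt{\frac{M^3}{192\,n^2}}\Bigg)+o(1).
\]
\end{theorem}

\begin{proof}
By monotonicity we may assume $M^3/n^2\to x\in(0,\infty)$, so that $K$ is of order $N^{1/3}$. By Theorem \ref{th:gauss} we may replace the law of $\mathbf h_{N,M}$ by $\mathcal N(0,\Sigma_N)$. Let $T=\Sigma^{-1/2}\Sigma_N\Sigma^{-1/2}-1$. Proposition \ref{pr:cum} with $m=2$, Lemma \ref{le:basic} and \eqref{eq:shift} give
\[
\Big\|T+\frac\pi{8N}\Sigma^{-1}\Big\|_\HS\le C\sqrt M\,\frac{K^3}{N^{3/2}}+\frac C{\sqrt N}\to0,
\]
where we used that the term with $a_{2,N}$ has rank one. Hence $\|T\|\to0$. By Lemma \ref{le:weyl} and Weyl's law,
\[
\|T\|_\HS^2=\frac1{64N^2}\sum_{k\le M}\lambda_k^2+o(1)\to\frac x{12}.
\]
Let $t_k$ be the eigenvalues of $T$. Under $\gamma$, the logarithm of the density of $\mathcal N(0,1+T)$ with respect to $\gamma$ has the law of
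\[
\frac12\sum_k\Big(\frac{t_k}{1+t_k}Z_k^2-\log(1+t_k)\Big).
\]
By Lyapunov's theorem this converges to $\mathcal N(-s^2/2,s^2)$, with $s^2=x/24$. As in \eqref{eq:erf}, the distance tends to $\erf(s/\sqrt8)$.
\end{proof}

The coupling characterization of total variation now gives the following.

\begin{corollary}
One can couple $h_N$ and $h$ so that
\[
\mathbb P\Big(\sum_{k\le M}h_N(e_k)e_k=\sum_{k\le M}h(e_k)e_k\Big)\to1
\]
if and only if $M=o(N^{2/3})$.
\end{corollary}

\begin{remark}
The values of $\int W_2$ and $\int W_3$ agree with the expansion of the entropy term $-\frac12\int\rho\log\rho$ in the free energy of the Coulomb gas \cite{zw}, evaluated at $\rho=N/\pi-\mu/2$. Its term of order $m$ should become visible when $M^{2m-1}$ is of order $N^{2m-2}$. This suggests a sequence of transitions at $M=N^{(2m-2)/(2m-1)}$, accumulating at the microscopic scale, similar to the one found for Wishart matrices in \cite{cw}. We have proved the cases $m=2$ and $m=3$ only.

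\vspace{0.3cm}

We expect the same thresholds for $D=\U$, the domain used in \cite{webb}, but our proof does not cover it. We have used that the test functions are harmonic near the unit circle. In particular, Step 5 of Proposition \ref{pr:loc} relies on the edge of the spectrum being sensitive to only $O(\log N)$ directions in $V_M$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ahm} Y. Ameur, H. Hedenmalm, and N. Makarov: Fluctuations of eigenvalues of random normal matrices. Duke Math. J. 159 (2011).

\bibitem{ahmp} J. Angst, R. Herry, D. Malicet, and G. Poly: Sharp total variation rates of convergence for fluctuations of linear statistics of $\beta$-ensembles. arXiv:2403.17211.

\bibitem{bar} V. Bargmann: On a Hilbert space of analytic functions and an associated integral transform. Comm. Pure Appl. Math. 14 (1961).

\bibitem{bbny} R. Bauerschmidt, P. Bourgade, M. Nikula, and H.-T. Yau: The two-dimensional Coulomb plasma: quasi-free approximation and central limit theorem. Adv. Theor. Math. Phys. 23 (2019).

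\bibitem{bdhk} P. Bourgade, G. Dubach, L. Hartung, and A. Keles: Fisher--Hartwig asymptotics for non-Hermitian normal matrices. Preprint (2025).

\bibitem{bls} P. Bourgade, P. Le Doussal, and G. Schehr: Linear statistics in the Coulomb gas: cumulants beyond rotational invariance. arXiv:2610.33659.

\bibitem{bl} H. J. Brascamp and E. H. Lieb: On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22 (1976).

\bibitem{bder} S. Bubeck, J. Ding, R. Eldan, and M. Z. R\'acz: Testing for high-dimensional geometry in random graphs. Random Structures Algorithms 49 (2016).

\bibitem{cha} S. Chatterjee: Fluctuations of eigenvalues and second order Poincar\'e inequalities. Probab. Theory Related Fields 143 (2009).

\bibitem{cw} D. Ch\'etelat and M. T. Wells: The middle-scale asymptotics of Wishart matrices. Ann. Statist. 47 (2019).

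\bibitem{ces} G. Cipolloni, L. Erd\H{o}s, and D. Schr\"oder: Mesoscopic central limit theorem for non-Hermitian random matrices. arXiv:2210.12060.

\bibitem{cl} G. Cipolloni and B. Landon: Gaussian multiplicative chaos for i.i.d. matrices. arXiv:2605.29962.

\bibitem{gin} J. Ginibre: Statistical ensembles of complex, quaternion, and real matrices. J. Math. Phys. 6 (1965).

\bibitem{jl} K. Johansson and G. Lambert: Multivariate normal approximation for traces of random unitary matrices. Ann. Probab. 49 (2021).

\bibitem{ks} N. Kerzman and E. M. Stein: The Cauchy kernel, the Szeg\H{o} kernel, and the Riemann mapping function. Math. Ann. 236 (1978).

\bibitem{lam} G. Lambert: Maximum of the characteristic polynomial of the Ginibre ensemble. Comm. Math. Phys. 378 (2020).

\bibitem{ls} T. Lebl\'e and S. Serfaty: Fluctuations of two dimensional Coulomb gases. Geom. Funct. Anal. 28 (2018).

\bibitem{np} D. Nualart and G. Peccati: Central limit theorems for sequences of multiple stochastic integrals. Ann. Probab. 33 (2005).

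\bibitem{rr} M. Z. R\'acz and J. Richey: A smooth transition from Wishart to GOE. J. Theoret. Probab. 32 (2019).

\bibitem{rv} B. Rider and B. Vir\'ag: The noise in the circular law and the Gaussian free field. Int. Math. Res. Not. (2007).

\bibitem{webb} C. Webb: On the logarithm of the characteristic polynomial of the Ginibre ensemble. arXiv:1507.08674.

\bibitem{ww} C. Webb and M. D. Wong: On the moments of the characteristic polynomial of a Ginibre random matrix. Proc. Lond. Math. Soc. 118 (2019).

\bibitem{zw} A. Zabrodin and P. Wiegmann: Large-$N$ expansion for the 2D Dyson gas. J. Phys. A 39 (2006).

\end{thebibliography}

\end{document}
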